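# Entropy Determines Confounding in Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjusting for the observed past of a stationary time series yields the effect of an intervention when no hidden process confounds it. We determine which effects are possible when one does. For an ergodic observed series and an ergodic hidden process, the set of effects compatible with the observed distribution depends on the hidden process, up to boundary points, only through its Kolmogorov–Sinai entropy $\theta$. This holds on general state spaces and jointly for any finite number of sequential strategies. The worst-case bias of a one-step effect is of exact order $\theta$. On finite state spaces, a sustained intervention passes from almost identified to entirely unidentified at duration $\log(1/\theta)/D$, where $D$ is the relative entropy rate of the strategy with respect to the observational regime.

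## 1 INTRODUCTION

Granger (1969) defined causality through prediction from all relevant past information. Eichler and Didelez (2007, 2010) asked when prediction from the *observed* past also gives the effect of an intervention, and answered with back-door and front-door criteria. These criteria, like later ones (Assaad et al., 2024; Jahn et al., 2025), use only the position of a hidden process in a graph. They do not distinguish a seasonal cycle from a slowly switching regime or from white noise, and they give no information when identification fails.

Here we show that a single number measures how much a hidden process can confound. Fix the law of the observed series and the law of a hidden process $Z$, both ergodic, and leave the way in which $Z$ acts unrestricted. Up to boundary points, the possible causal effects are those of all models in which hidden processes pass information to the observed series at a rate no greater than the entropy of $Z$. Hence two hidden processes confound in the same way if and only if their entropies agree. From this we obtain sharp bounds for single interventions and for sequential ones, the case raised at the end of Eichler and Didelez (2007).

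The closest earlier work limits confounding by information quantities in a static setting (Geiger et al., 2014; Finkelstein et al., 2021). In particular, Jiang et al. (2023) obtain outer bounds on an effect from the entropy of one confounding variable. In a time series the confounder is an entire history, whose entropy is usually infinite. Sequential sensitivity analyses instead restrict likelihood ratios (Kallus and Zhou, 2020; Namkoong et al., 2020; Bruns-Smith, 2021; Tan, 2023) or exclude persistent confounders (Alvarez and Ferrando, 2026). Our proof combines the soft covering method of information theory (Wyner, 1975; Han and Verdú, 1993) with the factor theorem of Sinai (1964). The difficulty is to reproduce the observed law exactly, in a stationary system that does not anticipate the future, while controlling its behaviour under intervention.

Section 2 introduces the model. Section 3 extends the back-door criterion to a bound on the bias. Section 4 contains the main theorem and its consequences for one-step effects and sustained interventions.

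## 2 PRELIMINARIES

Let $X=(X_v)_{v\in S}$, with $S$ finite, be the observed stationary time series. We write $P$ for its law, $\overline X(t)$ for its history up to and including $t$, and $p$ for the conditional law of $X(t)$ given $\overline X(t-1)$. The time shift is $T$. Shannon entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$, with natural logarithms. All state spaces are standard Borel, and densities are taken jointly measurable.

We use two standard facts. Any kernel can be sampled as a measurable function of its argument and an independent uniform variable. Any $T^m$-invariant function of a stationary process agrees almost surely with a function of the history up to any given time.

### 2.1 HIDDEN PROCESSES AND INTERVENTIONS

**Definition 2.1 (Explanation)** An *explanation* of $P$ is a stationary process $(X,U)$ in which $X$ has law $P$. It evolves by drawing $U(t)$ from its conditional law $K_U$ given $(\overline X(t-1),\overline U(t-1))$, and then $X(t)$ from its conditional law $K$ given $(\overline X(t-1),\overline U(t))$. The explanation is

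(i) *positive* if $K$ and $p$ are almost surely equivalent, that is, mutually absolutely continuous;

(ii) *exogenous* if $U(t)\perp\!\!\!\perp\overline X(t)\mid\overline U(t-1)$;

(iii) *trivial* if $U$ is constant.

In the graphs of Eichler and Didelez (2007), exogeneity says that every edge at the hidden node is an arrow pointing out of it. General explanations also allow feedback and contemporaneous dependence.

**Definition 2.2 (Strategy and effect)** A *strategy* $s$ of length $\ell$ specifies, for $t=1,\dots,\ell$, a possibly empty set $S_t\subseteq S$ and a distribution $s_t$ for $X_{S_t}(t)$, which may depend on $\overline X(t-1)$. For a kernel $k$, let $k^{s_t}$ be the product of $s_t$ and the marginal of $k$ on $S\setminus S_t$. Under $s$, an explanation follows its stationary law up to time $0$ and then the kernels $K_U$ and $K^{s_t}$.

A *query* consists of a strategy and an outcome $f(\overline X(\ell))\in[0,1]$. Its *effect* is $\psi=\mathbb E_s f$. The effect $\psi^0$ in the trivial explanation is called the *Granger value*.

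For a single intervention, $\psi^0$ is the back-door formula of Eichler and Didelez (2007, equation (1)). For several interventions it is the g-formula of Robins (1986). We consider only strategies with the following property.

**Assumption 2.3 (Overlap)** For $P$-almost every history, $p^{s_t}$ has a density $w_t$ with respect to $p$.

In a positive explanation $K^{s_t}$ is then absolutely continuous with respect to $K$. The law under $s$ up to time $t$ therefore has density

$$W_t=\prod_{u=1}^{t}\frac{dK^{s_u}}{dK}\big(X(u)\big),\qquad W_0=1,$$

with respect to the observational law, and $\psi=\mathbb E[W_\ell f]$. We put $W^*=\max_{t\le\ell}W_t$.

### 2.2 ENTROPY

**Definition 2.4 (Entropy and information rate)** For a stationary process $U$ with finitely many states, let $\theta(U)=H(U(0)\mid\overline U(-1))$. In general, the *Kolmogorov–Sinai entropy* $\theta(U)$ is the supremum of this quantity over finite quantisations of the state space. The *information rate* of an explanation is

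$$\iota=I\big(X(0);\overline U(0)\mid\overline X(-1)\big)=\mathbb E\,\mathrm{KL}(K\|p).$$

This is a rate of directed information (Massey, 1990). In a positive explanation $\iota=\mathbb E\log\rho(t)$, where $\rho(t)=(dK/dp)(X(t))$. The next lemma is a quantitative form of a classical fact about factors of entropy zero (Rokhlin and Sinai, 1961).

**Lemma 2.5** *Every explanation satisfies $\iota\le\theta(U)$.*

**Proof:** Suppose first that both state spaces are finite. The entropy rate of $X$ is at most that of $(X,U)$, so

$$H\big(X(0)\mid\overline X(-1)\big)\le H\big(U(0)\mid\overline X(-1),\overline U(-1)\big)+H\big(X(0)\mid\overline X(-1),\overline U(0)\big).$$

The first term on the right is at most $\theta(U)$, which gives the claim.

In general, let $X^j$ and $U^k$ be increasing sequences of finite quantisations that generate the Borel sets. For $i\le j$ the finite case gives

$$I\big(X^i(0);\overline{U^k}(0)\mid\overline{X^j}(-1)\big)\le\theta(U).$$

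The left side is a difference of two conditional entropies of the finite variable $X^i(0)$, so we may let $j,k\to\infty$ by martingale convergence. As $i\to\infty$, the resulting quantity increases to $\iota$. $\square$

If $\theta(U)=0$, then $K=p$ almost surely and every query has its Granger value.

## 3 A QUANTITATIVE BACK-DOOR CRITERION

Consider a single intervention $s$ in $A=X_a(1)$ and an outcome $f(Y)$, where $Y=X_b(1+h)$ and $h\ge1$. Let $\mathcal H=(\overline X(0),X_{S\setminus\{a\}}(1))$. In an explanation the effect is

$$\psi=\mathbb E\int\mathbb E\big[f(Y)\mid\mathcal H,V,A=x\big]\,s(dx\mid\mathcal H),\tag{1}$$

with $V=\overline U(1)$. By Theorem 3.1 of Eichler and Didelez (2007), formula (1) remains valid if $U=X_L$ comprises only some of the hidden components, provided that $S\cup L$ satisfies their back-door criterion. Their result is the case $L=\emptyset$ of the following bound, which needs neither positivity nor ergodicity.

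**Theorem 3.1 (Back-door bound)** *Suppose that (1) holds with $V=\overline U(1)$, and that $w_1\le\kappa$. Then*

$$|\psi-\psi^0|\le\kappa\big(1+\sqrt{2h}\big)\,\iota\le\kappa\big(1+\sqrt{2h}\big)\,\theta(U).$$

**Proof:** We may assume $\iota<\infty$. Let $R$ be the law of $(\mathcal H,V,A)$ that keeps the laws of $(\mathcal H,V)$ and $(\mathcal H,A)$ but makes $V$ and $A$ independent given $\mathcal H$. As $I(A;V\mid\mathcal H)\le\iota$, the observational law has a density $r$ with respect to $R$. Relative entropy dominates squared Hellinger distance, so $\mathbb E_R(1-\sqrt r)^2\le\iota$.

Put $\Delta=\mathbb E[f\mid\mathcal H,V,A]-\mathbb E[f\mid\mathcal H,A]$, so that $|\Delta|\le1$. Pinsker's inequality and the chain rule give

$$\mathbb E_R[r\Delta^2]\le\tfrac12 I\big(X(2),\dots,X(1+h);V\mid\overline X(1)\big)\le\tfrac12h\iota .$$

Now $\psi-\psi^0=\mathbb E_R[w_1\Delta]$. Since $w_1$ is a function of $(\mathcal H,A)$, we also have $\mathbb E_R[w_1r\Delta]=0$. Using $1-r=(1-\sqrt r)^2+2\sqrt r(1-\sqrt r)$ and the Cauchy–Schwarz inequality,

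$$|\psi-\psi^0|=\big|\mathbb E_R[w_1(1-r)\Delta]\big|\le\kappa\Big(\iota+2\sqrt{\iota}\,\sqrt{h\iota/2}\Big).$$

Lemma 2.5 completes the proof. $\square$

**Example 3.2** Let $U$ be a two-state Markov chain that switches with probability $0.001$ at each step, so that $\theta(U)<0.008$. Suppose we set $A$ to a value whose probability given $\mathcal H$ is at least $1/4$. However strongly $U$ acts, the bias at horizon one is below $0.08$. Yet each $U(t)$ has entropy $\log2$, which in a static model is enough to determine a binary treatment completely.

## 4 IDENTIFIED SETS

We now ask exactly which effects are possible. Fix a finite list of queries. By appending idle steps we give them a common length $\ell$, and we regard $\psi$ as a vector.

**Definition 4.1 (Identified sets)** For a stationary process $Z$, let $\Psi(Z)$ be the set of effects of the positive exogenous explanations in which $U$ has the law of $Z$. For $\theta\in[0,\infty]$, let $\Psi_\theta$ be the set of effects of all positive explanations with $\iota\le\theta$.

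The explanations defining $\Psi_\theta$ may have feedback and may have infinite entropy.

### 4.1 DECOMPOSITIONS

Our first tool attaches hidden variables to $X$ without changing its law.

**Lemma 4.2** *Let $(\mathcal F_i)_{i\in\mathbb Z}$ be increasing sub-$\sigma$-fields of $\sigma(X)$, and let $\mu_i$ be probability measures. Let $q_i(v)>0$ be $\mathcal F_{i+1}$-measurable, with*

$$\int q_i(v)\,\mu_i(dv)=1,\qquad\mathbb E[q_i(v)\mid\mathcal F_i]=1.$$

*Draw $X$ from $P$ and then, independently for different $i$, draw $V_i$ from $q_i(v)\mu_i(dv)$. Then the following hold.*

*(i) The variables $V_i,V_{i+1},\dots$ are independent with laws $\mu_i,\mu_{i+1},\dots$, and are jointly independent of $\mathcal G_i=\mathcal F_i\vee\sigma(V_j,\,j<i)$.*

*(ii) Given $\mathcal F_i$ and all the $V_j$, the law of $X$ on $\mathcal F_{i+1}$ has density $q_i(V_i)$ with respect to $P(\cdot\mid\mathcal F_i)$.*

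**Proof:** The $V_j$ with $j<i$ depend on $X$ only through $\mathcal F_i$. Hence, given $\mathcal G_i$, the pair $(V_i,X)$ has density $q_i(v)$ with respect to $\mu_i\otimes P(\cdot\mid\mathcal F_i)$. Integrating out $X$ shows that $V_i$ has law $\mu_i$ and is independent of $\mathcal G_i$, and iteration gives (i). The same density gives (ii) conditionally on $\mathcal G_i$ and $V_i$. The later $V_j$ can be added to the condition because they are independent of $\mathcal G_{i+1}$. $\square$

**Definition 4.3 (Decomposition)** A *decomposition* of length $m$ is a family of laws $Q_\omega=q(\omega)P$ for $\overline X(m)$, indexed by $\omega\in[0,1]$, such that $q(\omega)>0$, each $Q_\omega$ agrees with $P$ on $\overline X(0)$, and $\int Q_\omega\,d\omega=P$. Its *cost* is $m^{-1}\int\mathrm{KL}(Q_\omega\|P)\,d\omega$.

We freely encode several independent uniform variables in one index $\omega$. Let $Q$ be any law for $\overline X(m)$ that is equivalent to $P$, and let $0\le j\le m-\ell$. We can follow $Q$ up to time $j$ and then apply a query to the transition kernels of $Q$. Denote the resulting effect by $\psi_j(Q)$. For a given $\kappa\ge1$, denote by $\tau_j(Q)$ the probability, under this intervention, that the associated $W^*$ exceeds $\kappa$.

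**Lemma 4.4** *Let $m\ge\ell$.*

*(i) Every positive explanation yields a decomposition of length $m$ and cost $\iota$ such that, for $0\le j\le m-\ell$,*

$$\int\psi_j(Q_\omega)\,d\omega=\psi,\qquad\int\tau_j(Q_\omega)\,d\omega=\mathbb P_s(W^*>\kappa).\tag{2}$$

*(ii) Every decomposition of length $m$ yields a positive explanation whose information rate equals its cost, and whose effects differ by at most $\ell/m$ from*

$$\frac1{m-\ell+1}\sum_{j=0}^{m-\ell}\int\psi_j(Q_\omega)\,d\omega.\tag{3}$$

**Proof:** (i) Take independent uniform variables $\omega=(\xi_0,\dots,\xi_m)$, independent of $\overline X(0)$. Use $\xi_0$ to sample $\overline U(0)$ given $\overline X(0)$, and $\xi_t$ to sample $U(t)$ from $K_U$. Sample $X(t)$ from $K$ with separate randomness. Let $Q_\omega$ be the law of $\overline X(m)$ given $\omega$.

For fixed $\omega$ and $t\ge1$, the history $\overline U(t)$ is a function of $\overline X(t-1)$, and the transition kernel of $Q_\omega$ is $K$ with this function inserted. Hence $q(\omega)=\rho(1)\cdots\rho(m)$, and the cost is $\iota$. Intervening in these kernels and averaging over $\omega$ is the same as intervening in the explanation. By stationarity the starting time is immaterial, which proves (2).

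(ii) Cut $\mathbb Z$ into blocks of length $m$, with a uniform random phase independent of $X$. Given the phase, apply Lemma 4.2 with a shifted copy of $q$ on each block. Let $U(t)$ record the position of $t$ in its block and the index drawn for that block. Then $(X,U)$ is stationary. At the start of each block a fresh uniform index $\omega$ is drawn, and $X$ follows the kernels of $Q_\omega$. Averaging over the position shows that $\iota$ equals the cost. The times $1,\dots,\ell$ lie in one block with probability $(m-\ell+1)/m$, and conditionally on this event the effect is (3). $\square$

We call the explanation in (ii) the *periodic explanation* of the decomposition.

Let $d(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ be the squared Hellinger distance, and let $\mathrm{TV}$ be total variation distance. Recall that $\mathrm{TV}\le d$ and $d^2\le\min(2\,\mathrm{TV},\mathrm{KL})$.

**Lemma 4.5** *For each query and all laws $Q,Q'$ equivalent to $P$,*

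$$|\psi_j(Q)-\psi_j(Q')|\le\tau_j(Q)+3\ell\sqrt\kappa\,d(Q,Q').$$

**Proof:** Let $\delta_t$ be the Hellinger distance between the two transition kernels at time $j+t$, as a function of the history. Let $Q''$ follow $Q$ up to time $j+t-1$ and the kernel of $Q'$ for one more step. Restricting all laws to $\overline X(j+t)$, which cannot increase $d$, we have

$$(\mathbb E_Q\delta_t^2)^{1/2}=d(Q,Q'')\le d(Q,Q')+d(Q',Q'')\le2\,d(Q,Q').$$

Couple the two intervened processes optimally up to time $j$, and then step by step. They disagree by time $j$ with probability at most $d(Q,Q')$. Applying the same $s_t$ to two kernels does not increase their total variation distance. Hence the probability that they first disagree at time $j+t$, while $W_{t-1}\le\kappa$ on the first path, is at most

$$\mathbb E_Q\big[W_{t-1}1_{\{W_{t-1}\le\kappa\}}\delta_t\big]\le(\kappa\,\mathbb E_Q\delta_t^2)^{1/2}\le2\sqrt\kappa\,d(Q,Q').$$

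Any other disagreement requires $W^*>\kappa$. Summing over $t$ proves the lemma. $\square$

### 4.2 THE MAIN THEOREM

We use the one-sided form of Sinai's factor theorem (Sinai, 1964; see also Ornstein and Weiss, 1975). Let $Z$ be stationary and ergodic, and consider a distribution on a finite set with entropy less than $\theta(Z)$. Then there is a measurable $\varphi$ such that the variables $\varphi(\overline Z(t))$, $t\in\mathbb Z$, are independent with this distribution. For general state spaces this follows by applying the finite-state theorem to a sufficiently fine quantisation of $Z$.

**Theorem 4.6 (Entropy determines confounding)** *Let $P$ be ergodic, and let $Z$ be a stationary ergodic process with entropy $\theta\in[0,\infty]$. For every finite list of queries, the sets $\Psi(Z)$ and $\Psi_\theta$ are convex, and*

$$\operatorname{relint}\Psi_\theta\subseteq\Psi(Z)\subseteq\Psi_\theta.$$

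*In particular, for a single query they are intervals with the same endpoints.*

**Proof:** The second inclusion is Lemma 2.5. If $\theta=0$, then $\Psi_\theta=\{\psi^0\}$, and this value is attained by taking $Z$ independent of $X$. So let $\theta>0$.

*Step 1: Convexity.* Mix the laws of two positive explanations on a common path space. The density of either law with respect to the mixture is shift invariant, and hence a function of the past. The transition kernels of the mixture are therefore versions of those of both components. It follows that the mixture is positive, and that $\iota=\mathbb E\log\rho(0)$ and $\psi=\mathbb E[W_\ell f]$ are affine in the mixing weight.

If both explanations are exogenous with hidden law that of $Z$, so is the mixture. Indeed, in each component the law of $U(t)$ given $(\overline X(t),\overline U(t-1))$ is the transition kernel of $Z$. Thus both sets are convex.

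Convex sets with the same closure have the same relative interior. It therefore suffices to approximate each $\psi\in\Psi_\theta$ by points of $\Psi(Z)$. After mixing with the trivial explanation, we may assume that $\psi$ comes from an explanation with $\iota<\theta$ or with $\iota=\theta=\infty$.

Fix $\varepsilon\in(0,1)$. Choose $m\ge\ell/\varepsilon$, and choose $\kappa$ with $\mathbb P_s(W^*>\kappa)<\varepsilon$. This and all later estimates are to hold for every query in the list.

*Step 2: A long decomposition.* Take the decomposition $q$ of Lemma 4.4(i). For $n=rm$ and $\omega=(\omega_0,\dots,\omega_{r-1})$, set

$$q_n(\omega)=\prod_{i=0}^{r-1}q(\omega_i)\circ T^{im},\qquad Q_\omega=q_n(\omega)P.$$

This is a decomposition of length $n$. Let $J=\{im+j:0\le i<r,\ 0\le j\le m-\ell\}$, so that $|J|\ge(1-\varepsilon)n$. Integrating out the earlier indices leaves the law $P$ at the start of each block. Hence (2) holds for every $j\in J$. Write $\bar\psi(Q)$ and $\bar\tau(Q)$ for the averages of $\psi_j(Q)$ and $\tau_j(Q)$ over $J$.

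If $\iota<\infty$, then as $r\to\infty$,

$$n^{-1}\log q_n\to\iota\quad\text{in probability under }Q_\omega(dx)\,d\omega.\tag{4}$$

To see this, realise this joint law by Lemma 4.2. The logarithms $\zeta_i$ of the factors then form an integrable stationary sequence, generated by $X$ under $T^m$ together with an independent i.i.d. sequence. The latter adds no invariant events. So the averages of the $\zeta_i$ converge to $\mathbb E[\zeta_0\mid\mathcal I]$, where $\mathcal I$ is the $\sigma$-field of $T^m$-invariant events of $X$.

These events are determined by $\overline X(0)$, so the conditional expectation can be computed in the original explanation. It equals $\sum_{t=1}^m g\circ T^t$, where $g=\mathbb E[\log\rho(0)\mid\mathcal I]$. This sum is $T$-invariant, and by ergodicity it equals $m\iota$. This proves (4).

*Step 3: Soft covering.* We choose a positive distribution $\lambda$ on a finite set with $H(\lambda)<\theta$, and put $\mu=\lambda^{\otimes n}$. We also choose numbers $\Lambda\ge1$ and $\delta>0$, in such a way that both $\Lambda\delta$ and

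$$\beta=\mu\{c:\mu(c)>\delta\}+\int Q_\omega\big(q_n(\omega)>\Lambda\big)\,d\omega$$

are as small as we wish. If $\iota<\theta$, take $\iota<R_1<R_2<H(\lambda)<\theta$, set $\Lambda=e^{nR_1}$ and $\delta=e^{-nR_2}$, and let $r$ be large. Then $\beta$ is small by (4) and the law of large numbers. If $\iota=\theta=\infty$, take $r=1$ and $\Lambda$ large. Then take $\lambda$ uniform on a sufficiently large set, with $\delta$ the common value of $\mu(c)$.

For each word $c$ draw an independent uniform index $\omega_c$. Put $q_c=q_n(\omega_c)$, $Q_c=q_cP$ and $\hat q=\sum_c\mu(c)q_c$. With $X\sim P$ independent of the indices, $\hat q$ has conditional mean one given $X$. The sum of the terms with $\mu(c)\le\delta$ and $q_c\le\Lambda$ has conditional variance at most $\Lambda\delta$. The sum of the other terms has mean at most $\beta$. Thus

$$\mathbb E|\hat q-1|\le\sqrt{\Lambda\delta}+2\beta.$$

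The sums $\sum_c\mu(c)\bar\psi(Q_c)$ and $\sum_c\mu(c)\bar\tau(Q_c)$ have the means given by (2). Their variances are at most $\sum_c\mu(c)^2\le\delta+\beta$. By the inequalities of Markov and Chebyshev, we can fix the indices so that

$$\Big|\sum_c\mu(c)\bar\psi(Q_c)-\psi\Big|<\varepsilon,\qquad\sum_c\mu(c)\bar\tau(Q_c)<2\varepsilon,\qquad\mathbb E_P|\hat q-1|<\frac{\varepsilon^2}{9\ell^2\kappa}.\tag{5}$$

*Step 4: Restoring the observed law exactly.* Write $\mathbb E_0$ for conditional expectation under $P$ given $\overline X(0)$. Define

$$g_c=\frac{q_c}{\max(1,\hat q)},\qquad e_c=1-\mathbb E_0g_c,\qquad e=\mathbb E_0(1-\hat q)_+.$$

Then $e_c\ge0$. Since $\sum_c\mu(c)g_c=\min(1,\hat q)$, we have $\sum_c\mu(c)e_c=e$. With the convention $0/0=0$, set

$$q'_c=g_c+\frac{e_c}{e}(1-\hat q)_+,\qquad Q'_c=q'_cP.$$

These densities satisfy

$$q'_c>0,\qquad\mathbb E_0q'_c=1,\qquad\sum_c\mu(c)q'_c=1.\tag{6}$$

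Both $q_c$ and $q'_c$ dominate $g_c$, so $\mathrm{TV}(Q_c,Q'_c)\le\mathbb E_Pe_c$. By Jensen's inequality,

$$\sum_c\mu(c)\,d(Q_c,Q'_c)\le(2\,\mathbb E_Pe)^{1/2}=(\mathbb E_P|\hat q-1|)^{1/2}.$$

Lemma 4.5 and (5) now give

$$\Big|\sum_c\mu(c)\bar\psi(Q'_c)-\psi\Big|<4\varepsilon.\tag{7}$$

*Step 5: A stationary system with i.i.d. hidden input.* We use random markers, a device from finitary coding (Keane and Smorodinsky, 1977). Let $X\sim P$. Independently of $X$, let $M(t)$ be i.i.d. indicators with success probability $\eta$.

Between successive marked times $u<u'$, divide $(u,u']$ into blocks $(u+in,u+(i+1)n]$, cutting the last one short at $u'$. Call the first of these blocks idle and the others active. We shall construct a process $C$. The *word* of an active block that begins just after time $t_0$ will be $(C(t_0-n+1),\dots,C(t_0))$. Different words occupy disjoint times.

Given $M$, draw the words by Lemma 4.2, with $\mathcal F_i$ generated by the history of $X$ at the $i$-th block boundary. On an active block use $\mu$ and the shifted densities $q'_c$, or their marginal densities if the block is cut short. This is permitted by (6). On an idle block use the density one and draw nothing. Fill in all remaining $C(t)$ independently from $\lambda$, and put $B(t)=(C(t),M(t))$.

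The construction commutes with the shift, so $(X,B)$ is stationary, and $X$ has law $P$. It has three further properties.

(a) The process $B$ is i.i.d. Indeed, by Lemma 4.2(i), $C$ is i.i.d. with law $\lambda$ given $M$.

(b) Given $B$ and $\overline X(t-1)$, the law of $X(t)$ is equivalent to $p$ and involves $B$ only through $\overline B(t-1)$. By Lemma 4.2(ii), it is $p$ on an idle block and the transition kernel of $Q'_c$ on an active block with word $c$.

(c) The law of $\overline X(t)$ given $B$ depends only on $\overline B(t-1)$. To see this, let $t_0$ be the last block boundary strictly before $t$, which is determined by $\overline M(t-1)$. By Lemma 4.2(i), the law of $\overline X(t_0)$ given $B$ involves only the markers up to $t_0$ and the words of earlier blocks. Now apply (b).

*Step 6: Passing to $Z$.* For small $\eta$ we have $H(B(0))<\theta$. By Sinai's theorem we can realise $B(t)=\varphi(\overline Z(t))$. Given $Z$, draw $X$ from its conditional law given $B$. Then $(X,Z)$ is an explanation of $P$. It is positive by (b) and exogenous by (c).

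To compute its effect, condition on the markers, which are unaffected by interventions. If the times $1,\dots,\ell$ lie in one active block beginning just after $-j$, the conditional effect is $\sum_c\mu(c)\psi_j(Q'_c)$. For each $j\in J$ this event has probability

$$\frac{\eta(1-\eta)^{n+j+\ell-1}}{1-(1-\eta)^n},$$

which tends to $1/n$ as $\eta\to0$. By (7) and $|J|\ge(1-\varepsilon)n$, the effect is within $6\varepsilon$ of $\psi$ for small $\eta$. $\square$

**Remark 4.7 (Feedback and computation)** Dropping exogeneity from the definition of $\Psi(Z)$ gives a set between $\Psi(Z)$ and $\Psi_\theta$, by Lemma 2.5. So feedback and contemporaneous dependence do not widen the sharp bounds. By Lemma 4.4, these bounds are obtained to within $\ell/m$ by optimising (3) over decompositions of length $m$ and cost at most $\theta$. This problem involves only $m$ time steps and no longer refers to $Z$.

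**Example 4.8** An irrational rotation has entropy zero and causes no bias at all. The map $z\mapsto4z(1-z)$ under the arcsine law is equally deterministic, but has entropy $\log2$. It therefore gives the same sharp bounds as a sequence of fair coin tosses.

A stationary Gaussian process has entropy zero if its spectral measure is singular, and infinite entropy otherwise (see de la Rue, 1993). Hence a Gaussian process with a spectral density confined to a narrow band, although perfectly predictable, can confound as badly as any process.

### 4.3 ONE-STEP EFFECTS

Return to the setting of Section 3, with $h=1$ and $a\ne b$. In this case the identified set is given exactly by a static problem.

**Theorem 4.9** *The set $\Psi_\theta$ consists of the values (1), where $V$ ranges over all random variables such that*

$$I(V;A,Y\mid\mathcal H)\le\theta$$

*and the law of $(A,Y)$ given $(\mathcal H,V)$ is almost surely equivalent to its law given $\mathcal H$.*

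**Proof:** Given a positive explanation, take $V=\overline U(1)$. The equivalence follows from positivity. By the chain rule and stationarity,

$$\begin{aligned}I(V;A,Y\mid\mathcal H)&\le I\big(\overline U(1);A\mid\mathcal H\big)+I\big(\overline U(2);X_{S\setminus\{a\}}(2)\mid\overline X(1)\big)\\&=I\big(\overline U(1);A\mid\mathcal H\big)+I\big(\overline U(1);X_{S\setminus\{a\}}(1)\mid\overline X(0)\big)=\iota.\end{aligned}$$

Conversely, let $V$ be given. Sample it from $\mathcal H$ and an independent uniform variable, and then sample $(A,Y)$ given $(\mathcal H,V)$. Replacing $V$ by this uniform variable changes neither (1) nor the mutual information. So we may assume that $V$ is uniform and independent of $\mathcal H$.

Let $q(v)$ be the density of $(A,Y)$ given $(\mathcal H,V=v)$ with respect to its law given $\mathcal H$. Factorise it as $q^A(v)q^Y(v)$, where $q^A$ is the density for $A$. Apply Lemma 4.2 to the shifted densities $q_t=q\circ T^{t-1}$, with $\mathcal F_t=\sigma(\overline X(t-1),X_{S\setminus\{a\}}(t))$. Here $q_t(v)$ is $\mathcal F_{t+1}$-measurable because $b\ne a$.

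Setting $U(t)=V_t$ gives a positive explanation with $\rho(t)=q^Y_{t-1}(V_{t-1})\,q^A_t(V_t)$. Its information rate is $\mathbb E\log q(V)=I(V;A,Y\mid\mathcal H)$. The law of $X_b(2)$ given $\overline X(1)$ and the hidden process involves the latter only through $V_1$, so the effect is (1). $\square$

**Corollary 4.10** *Suppose that, almost surely, $A$ is non-degenerate given $\mathcal H$ and $\sigma^2=\operatorname{var}(f(Y)\mid\mathcal H,A)>0$. Then there is $c>0$ such that*

$$[\psi^0-c\theta,\ \psi^0+c\theta]\subseteq\Psi_\theta\qquad(0\le\theta\le1).$$

*Hence the order $\theta$ in Theorem 3.1 is exact. For ergodic $P$ and $Z$, the set $\Psi(Z)$ is a single point if and only if $\theta(Z)=0$.*

**Proof:** Identify the state space of $A$ with a subset of $[0,1]$. Let $E=\{A>\mathbb E[A\mid\mathcal H]\}$ and $\alpha=1_E-P(E\mid\mathcal H)$, so that $0<|\alpha|<1$. Put $\beta=\mp\alpha\,(f-\mathbb E[f\mid\mathcal H,A])$ and $\varepsilon^2=\theta/4$.

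Let $V$ be a fair sign, independent of $\mathcal H$, and take the positive density $q(V)=1+\varepsilon V(\alpha+\beta)$. The mutual information is at most $\varepsilon^2\,\mathbb E(\alpha+\beta)^2\le\theta$. Moreover,

$$\mathbb E[f\mid\mathcal H,V,A]=\mathbb E[f\mid\mathcal H,A]\mp\frac{\varepsilon V\alpha\sigma^2}{1+\varepsilon V\alpha}.$$

Averaging over $V$ in (1) gives

$$\psi-\psi^0=\pm\,\varepsilon^2\,\mathbb E\Big[\frac{w_1\alpha^2\sigma^2}{1-\varepsilon^2\alpha^2}\Big].$$

By convexity we may take $c=\tfrac14\mathbb E[w_1\alpha^2\sigma^2]$. The last assertion follows from Theorem 4.6. $\square$

The next example shows that different entropies give different bounds. Together with Theorem 4.6, it makes entropy a complete invariant for confounding.

**Example 4.11** Let the $X_a(t)$ be uniform on $[0,1]$ and the $X_b(t)$ fair coins, all independent. Let $s$ replace $A$ by a fresh uniform variable, and let $f(Y)=Y$. The function $u(\theta)=\sup\Psi_\theta$ is non-decreasing, and it is concave by Step 1 of the proof of Theorem 4.6.

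For finite $\theta$ we have $u(\theta)<1$. Indeed, the relative entropy of the observational law of $Y$ with respect to its law under $s$ is at most $I(V;A\mid\mathcal H)\le\theta$. This gives $4\psi(1-\psi)\ge e^{-2\theta}$.

Next, divide $[0,1]$ into $N$ equal cells and let $V$ be a uniformly chosen cell. Put $c_1=1/N$ and $c_0=1/N^2$. Let $q(V)=c_Y$ if $A\notin V$, and $q(V)=N-(N-1)c_Y$ otherwise. This preserves the law of $(A,Y)$, has mutual information at most $\log N$, and gives $\psi\ge(N-1)/(N+1)$. So $u(\theta)\to1$ as $\theta\to\infty$. By concavity, $u$ is strictly increasing on $[0,\infty]$.

### 4.4 SUSTAINED INTERVENTIONS

Now let the state space of $X$ be finite, with $p(x\mid\cdot)\ge\gamma>0$ for all $x$. Let $s$ be a fixed rule that sets some components, which jointly have at least two values. Write $P^s$ for the law that follows $P$ up to time $0$ and $p^s$ afterwards, and put $w(t)=(dp^s/dp)(X(t))$. We assume that

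$$\frac1n\sum_{t=1}^n\log w(t)\to D>0\qquad P^s\text{-almost surely},\tag{8}$$

for a constant $D$. For instance, $D=\log2$ if $s$ always gives a treatment that is otherwise assigned by a fair coin.

Consider the query that applies $s$ at times $1,\dots,n$ and has outcome $f(X(n+1))$, where $\min f=0$ and $\max f=1$. Denote its set $\Psi_\theta$ by $\Psi_\theta^n$.

**Theorem 4.12 (Identification horizon)** *Let $0<\varepsilon<D$, and let $n\to\infty$.*

*(i) If $\theta_n\le e^{-(D+\varepsilon)n}$, the length of the interval $\Psi^n_{\theta_n}$ tends to zero.*

*(ii) If $\theta_n\ge e^{-(D-\varepsilon)n}$, its endpoints tend to $0$ and $1$.*

**Proof:** (i) Take the decomposition of Lemma 4.4(i) with $m=\ell=n+1$. Apply Lemma 4.5 with $Q=P$, $Q'=Q_\omega$ and $\kappa=e^{(D+\varepsilon/2)n}$. Integrating over $\omega$ and using $d^2\le\mathrm{KL}$ gives

$$|\psi-\psi^0|\le P^s\Big(\max_{t\le n}w(1)\cdots w(t)>\kappa\Big)+3(n+1)^{3/2}(\kappa\theta_n)^{1/2}.$$

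The first term tends to zero by (8), and the second by the choice of $\kappa$.

(ii) By symmetry it suffices to treat the upper endpoint. Fix $x^*$ with $f(x^*)=1$, an integer $m$ and $\delta\in(0,1)$.

We first build a decomposition of length $m$ that reacts to interventions. Sample $p$ as $F(\overline x(t-1),\xi_t)$ with uniform $\xi_t$. Given $\omega=(\xi_1,\dots,\xi_m)$, let the kernel at time $t$ return this prescribed value if all earlier values in the block equal their prescribed values. Otherwise let it return $x^*$. Without intervention, the average over $\omega$ is $P$. Under $s$, as long as no disagreement has occurred, each step produces one with probability at least $\gamma$.

To obtain positivity, mix each kernel with $p$, giving $p$ the weight $\eta=\delta\gamma^m/m$. Given any past, each path in the block has $P$-probability at least $\gamma^m$. Its probability under the new average $P^\eta$ exceeds its $P$-probability by at most $m\eta$. Hence $P^\eta\le(1+\delta)P$, and

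$$R=\delta^{-1}\big(P-(1-\delta)P^\eta\big)$$

is a law equivalent to $P$. Use $R$ with probability $\delta$ and the perturbed kernels otherwise. This is a decomposition. From every past, and for $0\le j<m$, it follows $j$ steps of $s$ by $x^*$ with probability at least

$$1-(1-\gamma)^j-2\delta.\tag{9}$$

Its densities are at most $\gamma^{-m}$, so its cost conditional on any past is at most $\log(1/\gamma)$.

We use this decomposition only after rare histories. Put $\kappa=e^{(D-\varepsilon/2)n}$. Call a time $t$ *exceptional* if $w(i+1)\cdots w(t)\ge\kappa$ for some $i\in[t-n,t)$. Each such product has mean one under $P$, so a given time is exceptional with probability at most $n/\kappa$. Keep the decomposition on pasts with an exceptional time in $[-2n,0]$, and set $q(\omega)=1$ on all other pasts. For large $n$, its periodic explanation has

$$\iota\le(2n+1)\,n\,\kappa^{-1}\log(1/\gamma)\le\theta_n.$$

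Now apply $s$ in this explanation. With probability tending to one, there is no exceptional time in $[-2n-m,0]$. In that case the system follows $p^s$ until the first exceptional time. By (8), one occurs by time $n-m$ with probability tending to one. The block containing $n+1$ then uses the decomposition constructed above, with a fresh index. The number $j$ of earlier times in this block is uniform on $\{0,\dots,m-1\}$. By (9),

$$\liminf_{n\to\infty}\psi\ge1-\frac1{\gamma m}-2\delta.$$

As $m$ and $\delta$ were arbitrary, this proves (ii). $\square$

For ergodic $P$, Theorem 4.6 transfers both parts to any ergodic hidden processes with these entropies. The transition occurs at duration $\log(1/\theta)/D$. It resembles the threshold for importance sampling found by Chatterjee and Diaconis (2018), with $1/\theta$ in the role of the sample size. In particular, for any fixed $\theta>0$ the bounds become uninformative as the duration grows, whereas for $\theta=0$ every duration is identified.

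## 5 CONCLUSION

The gap between Granger's predictive notion of causality and the effect of an intervention is governed by the entropy of what is hidden. Entropy zero closes the gap for every finite strategy with overlap. For positive entropy the possible effects are given by Theorem 4.6, and no other feature of an ergodic hidden process changes the sharp bounds.

The results concern the population law and adjustment for the entire observed past. The value of $\theta$ must come from subject knowledge, since the trivial explanation always fits the data. Sharpness refers to mechanisms with unrestricted memory, as in the graphs of Eichler and Didelez (2007), and to graphs in which no edge into or among the observed components is excluded. Under further restrictions our bounds remain valid but may be improvable. It remains open to determine the identified set for a prescribed graph with several hidden processes, each with its own entropy.

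## References

Alvarez, A. and Ferrando, S. E. (2026). Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

Assaad, C. K., Devijver, E., Gaussier, E., Gössler, G. and Meynaoui, A. (2024). Identifiability of total effects from abstractions of time series causal graphs. *Proc. UAI*.

Bruns-Smith, D. (2021). Model-free and model-based policy evaluation when causality is uncertain. *Proc. ICML*.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

de la Rue, T. (1993). Entropie d'un système dynamique gaussien: cas d'une action de $\mathbb Z^d$. *C. R. Acad. Sci. Paris* 317.

Eichler, M. and Didelez, V. (2007). Causal reasoning in graphical time series models. *Proc. UAI*, 109–116.

Eichler, M. and Didelez, V. (2010). On Granger causality and the effect of interventions in time series. *Lifetime Data Anal.* 16.

Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I. and Spekkens, R. W. (2021). Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. arXiv:2107.07087.

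Geiger, P., Janzing, D. and Schölkopf, B. (2014). Estimating causal effects by bounding confounding. *Proc. UAI*.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.

Jahn, E., Karnik, K. and Schulman, L. J. (2025). Causal identification in time series models. arXiv:2504.20172.

Jiang, Z., Wei, L. and Kocaoglu, M. (2023). Approximate causal effect identification under weak confounding. arXiv:2306.13242.

Kallus, N. and Zhou, A. (2020). Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *Proc. NeurIPS*.

Keane, M. and Smorodinsky, M. (1977). A class of finitary codes. *Israel J. Math.* 26.

Massey, J. L. (1990). Causality, feedback and directed information. *Proc. ISITA*.

Namkoong, H., Keramati, R., Yadlowsky, S. and Brunskill, E. (2020). Off-policy policy evaluation for sequential decisions under unobserved confounding. arXiv:2003.05623.

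Ornstein, D. and Weiss, B. (1975). Unilateral codings of Bernoulli systems. *Israel J. Math.* 21.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

Rokhlin, V. A. and Sinai, Ya. G. (1961). Construction and properties of invariant measurable partitions. *Dokl. Akad. Nauk SSSR* 141.

Sinai, Ya. G. (1964). On a weak isomorphism of transformations with invariant measure. *Mat. Sb.* 63.

Tan, Z. (2023). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.
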